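# STRATEGY-PROOF DIVISION BETWEEN TWO PARTICIPANTS: ALL RULES THAT DISCARD NOTHING AND ARE INVARIANT UNDER SPLITTING OF ITEMS

Claude

*Autonomous unpublished manuscript*

Two participants with positive additive values divide a list of items. No money is used and nothing is discarded. Indivisible items may go by lot, and gains are taken in expectation. We describe all strategy-proof rules whose gains do not change when items are renumbered or split into proportional parts. Neither continuity nor equal treatment of the participants is assumed. Every such rule has the same gains as exactly one *exchange rule*, given by a number and a measure on an interval subject to two linear inequalities.

The description also settles what rules without invariance can guarantee. Suppose a strategy-proof rule meets, for every number of items, a continuous guarantee that is concave in the gains and depends on the problem only through its attainability polygon. Then some exchange rule meets it too. As corollaries, we find all equitable invariant strategy-proof rules, and the largest total gain that an invariant strategy-proof rule can give in each problem.

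## 1. Introduction

The adjusted-winner (AW) procedure of Brams and Taylor [1, 2] gives two participants a proportional, equitable and efficient division, provided that they report their true values. Rubchinsky [3] carried this model over to problems with both divisible and indivisible items. He showed that, for divisible items, honesty maximizes a participant's worst-case gain, and he asked how manipulation can be handled in general. This article describes rules under which a false report never helps, whatever a participant knows about the other.

### 1.1. Example

**Example 1. Merger.** The following problem is taken from [2, 3].

Table 1

| Item | Firm A | Firm B |
|---|---|---|
| 1. Laying off | 30 | 10 |
| 2. CEO assignment | 25 | 10 |
| 3. President assignment | 15 | 20 |
| 4. Headquarters | 20 | 35 |
| 5. Name | 10 | 25 |
| Total | 100 | 100 |

With true reports, AW gives each firm 65.71 points. If A reports (11, 11, 20, 34, 24), it receives items 1–3 and 18/69 of item 4. Its true gain rises to 75.22, and the gain of B falls to 50.87.

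### 1.2. Earlier work

Equilibria of AW were studied in [4]. Manipulation cannot be removed without a loss: for two participants with linear preferences, an efficient strategy-proof rule is dictatorial [5]. It is therefore natural to ask which strategy-proof rules exist at all.

Descriptions are known in three neighbouring models: exchange with general convex preferences [6], deterministic division of indivisible items between two participants [7], and efficient division of a cake between two participants with piecewise uniform values [8].

The present model was studied by Guo and Conitzer [9], Han et al. [10] and Cheung [11]. The closest result is that of [10]: for *two items*, a symmetric, twice continuously differentiable strategy-proof rule lets a randomly chosen participant select from a fixed menu. Cole, Gkatzelis and Goel [12] constructed rules of another kind for any number of items, but these discard part of the items. I know of no earlier description that covers an arbitrary number of items.

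Several ingredients below are borrowed:

- Trading over a range of posted prices comes from bilateral trade [13] and from proper scoring rules [14].
- Scoring rules were linked to division in [15].
- Selecting the better of two rules when both participants rank them alike is used in [12].
- The convexity argument at the start of Section 3 is due to Rochet [16].

### 1.3. Informal statement of problem

The gains under AW do not depend on how the list of items is drawn up. An account may be entered as one item or as two halves, with the same result. We call such rules invariant and solve two problems:

- describe all invariant strategy-proof rules that discard nothing (Statement 2);
- show that dropping invariance does not improve continuous concave guarantees that hold for every number of items (Statement 3).

The rules have the following form. Each participant starts with a fixed share of everything. Then A buys a set of items from B at all prices lying between their two values of that set, and pays with shares of the whole estate. The set is chosen from the reports. This is safe for a one-parameter family of trade volumes, for which the two participants always agree on the best set. The main result is that mixtures of these trades exhaust all possibilities.

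## 2. Basic notions, definitions, and statements

### 2.1. Rules

A *problem* is a pair $(a,b)$ of vectors with $N\ge1$ positive rational coordinates, each summing to 1. These are the integer values of [3] divided by their total. For a set $S$ of items, $a(S)=\sum_{i\in S}a_i$ and $\mathbf 1_S$ is its indicator vector.

A *division* is a vector $x\in[0,1]^N$. For a divisible item, $x_i$ is the share of A. For an indivisible item, it is the probability that A receives it. Participant B receives the rest. The gains are
$$G_A=a\cdot x,\qquad G_B=b\cdot(\mathbf 1-x).$$
Every $x$ can be realized by a lottery, so it does not matter below which items are indivisible.

A *rule* assigns a division $x(a,b)$ to every problem, for every $N$. It is ***strategy-proof*** if, for all $a,a',b,b'$ of the same length,
$$a\cdot x(a,b)\ge a\cdot x(a',b),\qquad b\cdot x(a,b)\le b\cdot x(a,b').$$

A rule is ***invariant*** if its gains do not change under two operations:

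- renumbering the items;
- replacing an item with values $(a_i,b_i)$ by two items with values $\lambda(a_i,b_i)$ and $(1-\lambda)(a_i,b_i)$, where $\lambda\in(0,1)$ is rational.

### 2.2. Polygon and border

The pairs $(G_A,G_B)$ of all divisions form the *attainability polygon* $P(a,b)$, described in [3, Section 2.2]. Order the items as in AW:
$$a_1/b_1\ge\dots\ge a_N/b_N. \tag{1}$$
Put $\alpha_k=a_1+\dots+a_k$ and $\beta_k=b_1+\dots+b_k$. The ***border*** of the problem is the function $e$ on $[0,1]$ that interpolates linearly the values $e(\beta_k)=\alpha_k-\beta_k$, $0\le k\le N$. Thus $\beta+e(\beta)$ is the most that A can gain when B gains $1-\beta$.

A border is concave and piecewise linear, it vanishes at 0 and 1, and its slopes $a_i/b_i-1$ exceed $-1$. We call every function with these properties a border. The polygon and the border determine each other.

Two problems with the same border become identical when items with equal ratios are merged. Hence a rule is invariant if and only if its gains depend only on the border.

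### 2.3. Exchange rules

Put
$$\ell_\kappa(p)=1+\kappa\,(p-\tfrac12).$$
For $-2<\kappa<2$ this function is positive on $[0,1]$. A number $q\in[0,1]$ and a finite nonnegative measure $\nu$ on $(-2,2)$ form an ***admissible pair*** if
$$\int\!\!\int_0^1\frac{p}{\ell_\kappa(p)^2}\,dp\,d\nu(\kappa)\le q,\qquad 
\int\!\!\int_0^1\frac{1-p}{\ell_\kappa(p)^2}\,dp\,d\nu(\kappa)\le 1-q. \tag{2}$$

**Algorithm 1 (exchange rule of an admissible pair).**

1. Order the items as in (1).
2. For each $\kappa$, let $S_\kappa$ be the first of the sets $\varnothing,\{1\},\{1,2\},\dots$ that maximizes
$$D_\kappa(S)=\frac{a(S)-b(S)}{\ell_\kappa(b(S))}.$$
3. Output
$$x=q\mathbf 1+\int\!\!\int_{b(S_\kappa)}^{a(S_\kappa)}\frac{\mathbf 1_{S_\kappa}-p\mathbf 1}{\ell_\kappa(p)^2}\,dp\,d\nu(\kappa). \tag{3}$$

All points $(b(S),\,a(S)-b(S))$ lie on or below the graph of $e$, and $e/\ell_\kappa$ is monotone on each edge. So $S_\kappa$ maximizes $D_\kappa(S)$ over all sets of items, and the maximum equals
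$$D_\kappa(e)=\sup_{0<\beta<1}e(\beta)/\ell_\kappa(\beta).$$
For $D\ge0$ with $1+\kappa D>0$, define
$$u_\kappa(D)=\int_0^D\frac{y\,dy}{1+\kappa y},\qquad w_\kappa(D)=\int_0^D\frac{y\,dy}{(1+\kappa y)^2}.$$
Both functions increase with $D$.

**Statement 1.** Every exchange rule is strategy-proof and invariant. Its gains are
$$G_A=q+\int u_\kappa(D_\kappa(e))\,d\nu,\qquad G_B=1-q+\int w_\kappa(D_\kappa(e))\,d\nu. \tag{4}$$

**Proof.** By (2), all coordinates of (3) lie in $[0,1]$.

Let $\alpha=a(S)\ge\beta=b(S)$ and $D=D_\kappa(S)$. The substitution $p=\beta+y\ell_\kappa(\beta)$ gives $\ell_\kappa(p)=\ell_\kappa(\beta)(1+\kappa y)$. Therefore
$$\int_\beta^\alpha\frac{\alpha-p}{\ell_\kappa(p)^2}\,dp=\int_0^D\frac{(D-y)\,dy}{(1+\kappa y)^2}=u_\kappa(D),\qquad
\int_\beta^\alpha\frac{p-\beta}{\ell_\kappa(p)^2}\,dp=w_\kappa(D). \tag{5}$$
This proves (4), and hence invariance.

Let A make any report. The trade with index $\kappa$ then involves some set $S$ and some price interval $[b(S),\alpha']$. Its true value to A is the integral of $(a(S)-p)/\ell_\kappa(p)^2$ over this interval. If $a(S)\le b(S)$, this value is nonpositive. Otherwise it is largest at $\alpha'=a(S)$, where it equals $u_\kappa(D_\kappa(S))\le u_\kappa(D_\kappa(e))$. So no report gives more than the true one. The argument for B is the same, with an interval $[\beta',a(S)]$ and the function $w_\kappa$. ∎

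### 2.4. Main statements

**Statement 2 (description of the rules).** For every invariant strategy-proof rule there is exactly one admissible pair $(q,\nu)$ whose exchange rule has the same gains in all problems. The two rules also choose the same division in every problem where, for $\nu$-almost all $\kappa$, only one set maximizes $D_\kappa(S)$.

If $a\ne b$, a tie between sets occurs only when the line $D_\kappa(e)\ell_\kappa$ contains an edge of the border. This happens for at most $N$ values of $\kappa$.

A ***guarantee*** is a continuous function $\Phi(G_A,G_B,P)$ that is concave in $(G_A,G_B)$. Here polygons carry the Hausdorff distance. A rule *meets* the guarantee if $\Phi\ge0$ in every problem. Examples are receiving a given fraction of the maximal sum of gains, or losing at most a given amount against AW.

**Statement 3 (rules without invariance).** For every strategy-proof rule $R$, invariant or not, there is an exchange rule that meets all the guarantees met by $R$.

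Statement 2 is proved in Sections 3 and 4, and Statement 3 in Section 5.

## 3. Properties of invariant strategy-proof rules

Fix an invariant strategy-proof rule, and let $q$ be the share of A in the problem with one item. Put
$$z=x-q\mathbf 1,\qquad U=a\cdot z=G_A-q,\qquad W=-b\cdot z=G_B-(1-q).$$
Both $U$ and $W$ are functions of the border, and they vanish at $e=0$. Strategy-proofness means that
$$U(a',b)\ge a'\cdot z(a,b),\qquad W(a,b')\ge -b'\cdot z(a,b), \tag{6}$$
with equality for $a'=a$ and $b'=b$. Thus $U$ is convex in $a$, and $W$ is convex in $b$.

### 3.1. Continuity and monotonicity

**Statement 4.** The functions $U,W,z$ extend to problems with positive real values so that (6) and its equality cases hold, and $U,W$ depend only on the border. Moreover:

1. Among borders with a given number of vertices, $U$ and $W$ are locally Lipschitz functions of the vertices.
2. If borders $e_n$ converge uniformly to a border $e$, with slopes in a compact subset of $(-1,\infty)$, then $U(e_n)\to U(e)$ and $W(e_n)\to W(e)$.
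3. If $e\le f$, then $W(e)\le W(f)$.

**Proof.** Cut $[0,1]$ at the breakpoints of two borders $e$ and $f$. This represents them by problems $(a,b)$ and $(a',b)$ with the same $b$. Since $|z_i|\le1$, (6) gives
$$|U(e)-U(f)|\le\|a-a'\|_1=\int_0^1|e'-f'|.$$
Let $\hat e$ be the inverse of the function $\beta\mapsto\beta+e(\beta)$. It is convex, with slopes $b_i/a_i$. In the same way,
$$|W(e)-W(f)|\le\int_0^1|\hat e'-\hat f'|.$$
These estimates extend $U$ and $W$ to all borders and prove part 1. They also prove part 2, because there the derivatives are bounded and converge almost everywhere. For a real problem, define $z$ as a limit point of its values at approximating rational problems. Then (6) and its equality cases pass to the limit.

For part 3, note that $\hat f\le\hat e$. Let $a=(1/K,\dots,1/K)$, and let $b$ and $b'$ be the vectors of increments of $\hat e$ and $\hat f$ on the grid $k/K$. Both vectors are nondecreasing and have the same sum, and the partial sums of $b'$ do not exceed those of $b$. By the majorization theorem [17], $b$ is then a convex combination of permutations of $b'$. Convexity and invariance give $W(a,b)\le W(a,b')$. Let $K\to\infty$ and use part 2. ∎

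### 3.2. Two relations between the gains

**Statement 5.** Let borders $e\le f$ coincide outside an open interval $I$. Suppose that the slopes of both on $I$ lie in $[\sigma_-,\sigma_+]$. Then
$$(1+\sigma_-)\,(W(f)-W(e))\le U(f)-U(e)\le(1+\sigma_+)\,(W(f)-W(e)).$$

**Proof.** Consider problems with $N$ items and strictly decreasing ratios $t_k=a_k/b_k$. In the coordinates $(\beta_k,\alpha_k)$, $0<k<N$, they form an open set. By Rademacher's theorem, $U$ and $W$ are differentiable almost everywhere on it. At a point of differentiability, (6) gives
$$\frac{\partial U}{\partial\alpha_k}=z_k-z_{k+1}=-\frac{\partial W}{\partial\beta_k}.$$

Moving the vertex $(\beta_k,\alpha_k)$ slightly in the direction $(1,t_k)$ prolongs the edge on its left, and so raises the border. The same holds for the direction $-(1,t_{k+1})$, which prolongs the edge on its right, and for the direction $(0,1)$. By Statement 4, the derivative of $W$ in each of these directions is nonnegative. Therefore
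$$0\le t_{k+1}\frac{\partial W}{\partial\alpha_k}\le\frac{\partial U}{\partial\alpha_k}\le t_k\frac{\partial W}{\partial\alpha_k}. \tag{7}$$

For $0<\theta<1$, the borders $(1-\theta)e+\theta f$ all have the same breakpoints. So they form a straight segment in one of these open sets. Along this segment only the coordinates $\alpha_k$ with $\beta_k\in I$ change, and they do not decrease. For such $k$, both $t_k$ and $t_{k+1}$ lie in $[1+\sigma_-,1+\sigma_+]$.

By Fubini's theorem, (7) holds almost everywhere on almost every small translate of a closed subsegment. Integrate (7) along such a translate. Let the translation tend to zero, and then let the subsegment exhaust the segment. The assertion follows by continuity. ∎

**Statement 6.** For every border $e$, the function $s\mapsto U(se)$ is continuously differentiable on $(0,1]$, and
$$s\,\frac{d}{ds}U(se)=U(se)+W(se). \tag{8}$$

**Proof.** If $e$ is the border of $(a,b)$, then $se$ is the border of $(a_s,b)$, where $a_s=b+s(a-b)$. By (6), our function has at $s$ the subgradient
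$$(a-b)\cdot z(a_s,b)=\frac{U(se)+W(se)}{s}.$$
This subgradient is continuous in $s$, so it is the derivative. ∎

### 3.3. The measure of a border

For a border $e$ and a real number $\sigma$, put
$$y_e(\sigma)=\max_{0\le\beta\le1}\big(e(\beta)-\sigma(\beta-\tfrac12)\big).$$
This is the height, at $\beta=\frac12$, of the support line of $e$ with slope $\sigma$. The function $y_e$ is convex and piecewise linear, with breakpoints at the slopes of $e$. It equals $|\sigma|/2$ outside the interval $(e'(1),e'(0))$.

**Statement 7.** For every border $e$ there is a unique finite nonnegative measure $m_e$, with compact support in $(-1,\infty)$, such that
$$U(se)=\int\frac{s^2}{1+s\sigma}\,dm_e(\sigma)\qquad(0<s\le1). \tag{9}$$
If $e\le f$, then $m_f-m_e$ is a nonnegative measure supported on the closure of $\{\sigma: y_e(\sigma)<y_f(\sigma)\}$.

**Proof.** Expanding (9) in powers of $s$ gives all the moments of $m_e$. They determine a measure with compact support, so $m_e$ is unique.

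It now suffices to show the following. For $e\le f$ with $f\ne0$, the difference $U(sf)-U(se)$ has the form (9), with a nonnegative measure supported on the stated set. The case $e=0$ then gives existence, and uniqueness gives the last assertion.

*1. Passing from $e$ to $f$ by small steps.* Take a grid
$$f'(1)=\sigma_0<\sigma_1<\dots<\sigma_M=f'(0)$$
with mesh at most $\delta$ that contains all slopes of $e$ and $f$. Consider numbers $y_j$ with $y_e(\sigma_j)\le y_j\le y_f(\sigma_j)$ whose linear interpolation over the grid is convex. They define a border
$$g(\beta)=\min_j\big(y_j+\sigma_j(\beta-\tfrac12)\big),\qquad e\le g\le f.$$
By convexity, each of these $M+1$ lines is a support line of $g$.

Start with $y_j=y_e(\sigma_j)$. A *step at $j$*, where $0<j<M$, raises $y_j$ to the smaller of two numbers: $y_f(\sigma_j)$, and the value at $\sigma_j$ of the chord joining $(\sigma_{j-1},y_{j-1})$ to $(\sigma_{j+1},y_{j+1})$. A step preserves convexity. Perform steps at $1,\dots,M-1$ cyclically, without end.

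The numbers $y_j$ increase to limits. In the limit, the differences $y_f(\sigma_j)-y_j$ are nonnegative and vanish at $j=0$ and $j=M$. Wherever a difference is positive, $y_j$ lies on the chord, so the sequence of differences is convex at $j$. At the first index of a positive maximum this would be impossible. Hence all the differences vanish, and the borders $g$ converge to $f$ in the sense of Statement 4.

*2. The effect of one step.*A step at $j$ pushes the edge of slope $\sigma_j$ outwards between the two neighbouring support lines. The old border $g$ and the new border $\tilde g$ differ only over this edge, and there their slopes lie in $[\sigma_{j-1},\sigma_{j+1}]$.

Put $\Delta(s)=U(s\tilde g)-U(sg)$. By Statements 4 and 5, $\Delta(s)\ge0$ and
$$W(s\tilde g)-W(sg)=\frac{\Delta(s)}{1+s\tilde\sigma}$$
for some $\tilde\sigma=\tilde\sigma(s)\in[\sigma_{j-1},\sigma_{j+1}]$. By (8),
$$s\Delta'(s)=\Delta(s)\Big(1+\frac1{1+s\tilde\sigma}\Big).$$
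So the function $\varphi(s)=\Delta(s)(1+s\sigma_j)/s^2$ satisfies
$$\varphi'(s)=\varphi(s)\Big(\frac{\sigma_j}{1+s\sigma_j}-\frac{\tilde\sigma}{1+s\tilde\sigma}\Big).$$
Thus $|\varphi'|\le C\delta\varphi$, where $C=(1+\sigma_0)^{-2}$. By Grönwall's inequality, for $0<s\le1$,
$$\exp(-C\delta)\,\frac{s^2\varphi(1)}{1+s\sigma_j}\le\Delta(s)\le\exp(C\delta)\,\frac{s^2\varphi(1)}{1+s\sigma_j}. \tag{10}$$

*3. Summation.* For each step, place the mass $\varphi(1)$ at its point $\sigma_j$. The resulting measure $m^\delta$ has total mass at most $(1+\sigma_M)(U(f)-U(e))$. It charges only points where $y_e<y_f$, because steps at other points change nothing.

The quantities $\Delta(s)$ sum to $U(sf)-U(se)$. By (10), this sum agrees with $\int s^2(1+s\sigma)^{-1}dm^\delta$ within a factor $\exp(C\delta)$. Any weak limit point of $m^\delta$ as $\delta\to0$ is the required measure. ∎

## 4. Description of the rules

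**Proof of Statement 2.** We show that all the measures $m_e$ come from one measure $\nu$.

*1. Scaling and comparison.* Let $0<\lambda\le1$. Uniqueness in Statement 7 and the inequality $\lambda e\le e$ give, for every Borel set $E$,
$$m_{\lambda e}(E)=\lambda^2m_e(E/\lambda)\le m_e(E). \tag{11}$$

For any two borders $e$ and $f$,
$$m_e\le m_f\quad\text{on the open set }\{y_e<y_f\}. \tag{12}$$
Indeed, the least concave majorant $g$ of $\max(e,f)$ is a border, and $y_g=\max(y_e,y_f)$. By Statement 7, $m_e\le m_g$ everywhere, and $m_g=m_f$ on that open set.

*2. Positive slopes.* Let $e\neq0$, and consider the measure $n_e=\sigma^{-2}m_e$ on $(0,\infty)$. By (11), $n_e(E/\lambda)\le n_e(E)$. In the coordinate $\ln\sigma$, shifting an interval to the right therefore never increases its mass. So the distribution function is concave in this coordinate. Hence
$$dm_e=\sigma\,\psi_e(\sigma)\,d\sigma\quad\text{on }(0,\infty),$$
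where $\psi_e$ is nonnegative, nonincreasing and right-continuous. It vanishes for $\sigma\ge e'(0)$, by the support assertion of Statement 7. Also $\psi_{\lambda e}(\lambda\sigma)=\psi_e(\sigma)$, by (11).

Put $\kappa_e(\sigma)=\sigma/y_e(\sigma)$. Then $\kappa_{\lambda e}(\lambda\sigma)=\kappa_e(\sigma)$. The formula
$$\frac1{\kappa_e(\sigma)}=\max_\beta\Big(\frac{e(\beta)}\sigma-\beta+\frac12\Big)$$
shows that $\kappa_e$ is an increasing homeomorphism of $(0,e'(0))$ onto $(0,2)$, and that $\kappa_e(\sigma)=2$ for $\sigma\ge e'(0)$. Thus $\psi_e=\Psi_e\circ\kappa_e$, where $\Psi_e$ is nonincreasing and right-continuous on $(0,2]$, with $\Psi_e(2)=0$.

The function $\Psi_e$ does not depend on $e$. To see this, let $\kappa_e(\sigma)>\kappa_f(\tau)$. By scaling down one of the two borders we may assume that $\sigma=\tau$. Then $y_e<y_f$ near $\sigma$, so (12) and right-continuity give $\psi_e(\sigma)\le\psi_f(\sigma)$. Hence $\Psi_e(\kappa)\le\Psi_f(\kappa')$ whenever $\kappa>\kappa'$. Let $\kappa$ decrease to $\kappa'$, and then exchange $e$ and $f$. We obtain $\Psi_e=\Psi_f=:\Psi$.

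Define a nonnegative measure $\nu$ on $(0,2]$ by
$$\Psi(\kappa)=\int_{(\kappa,2]}k^{-2}\,d\nu(k).$$
The line $(\sigma/\kappa)\ell_\kappa$ has slope $\sigma$. It passes strictly below a point of the graph of $e$ exactly when $\sigma/\kappa<y_e(\sigma)$, and also exactly when $\sigma/\kappa<D_\kappa(e)$. So the conditions $\kappa>\kappa_e(\sigma)$ and $\sigma/\kappa<D_\kappa(e)$ are equivalent.

Change the order of integration and substitute $\sigma=\kappa y$. For every nonnegative Borel function $\chi$ that vanishes on $(-\infty,0]$, we get
$$\int\chi\,dm_e=\int\!\!\int_0^{D_\kappa(e)}\chi(\kappa y)\,y\,dy\,d\nu(\kappa). \tag{13}$$

*3. Negative and zero slopes.* The same argument, with $|\sigma|$ and $|\kappa|$ in place of $\sigma$ and $\kappa$, defines $\nu$ on $[-2,0)$. Borders are only scaled down in it, so their slopes remain above $-1$.

For slope zero, note that $y_e(0)=\max e=D_0(e)$, and write $m_e(\{0\})=c_eD_0(e)^2$. By (11), scaling does not change $c_e$. Given nonzero borders $e$ and $f$, scale them so that $D_0(e)/D_0(f)$ is below 1 and arbitrarily close to 1. Then (12) gives $c_e\le c_f$. So $c_e$ is a constant $c$, and we put $\nu(\{0\})=2c$.

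Now (13) holds for every nonnegative Borel function $\chi$. The measure $\nu$ is finite, since $m_e$ is finite and $D_\kappa(e)\ge\frac12\max e$ for all $\kappa$.

*4. The gains.* Formulae (9) and (8) at $s=1$ give
$$U(e)=\int\frac{dm_e}{1+\sigma},\qquad W(e)=\int\frac{dm_e}{(1+\sigma)^2}.$$
Together with (13), this is (4).

Apply (4) and (5) to the problem $a=(1-\varepsilon,\varepsilon)$, $b=(\varepsilon,1-\varepsilon)$, where $0<\varepsilon<\frac12$. Here (5) is valid for $\kappa=\pm2$ as well. Since $G_A\le1$ and $G_B\le1$,
$$\int\!\!\int_\varepsilon^{1-\varepsilon}\frac{1-\varepsilon-p}{\ell_\kappa(p)^2}\,dp\,d\nu\le1-q,\qquad
\int\!\!\int_\varepsilon^{1-\varepsilon}\frac{p-\varepsilon}{\ell_\kappa(p)^2}\,dp\,d\nu\le q.$$
Monotone convergence as $\varepsilon\to0$ gives (2). For $\kappa=\pm2$, one of the inner integrals in (2) is infinite. So $\nu$ has no mass at these points, and $(q,\nu)$ is admissible.

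*5. Uniqueness of the pair.* The problem with one item determines $q$. For an exchange rule, (4) shows that the measure defined by the right side of (13) satisfies (9). Hence it is $m_e$. For any single border $e\ne0$, the density and the atom of $m_e$ determine $\nu$ by the formulae of steps 2 and 3.

*6. The divisions.* Let $z^*$ denote $x-q\mathbf 1$ for the exchange rule. Both $z$ and $z^*$ satisfy (6) with the same $U$, so
$$(a'-a)\cdot z^*(a',b)\ge U(a',b)-U(a,b)\ge(a'-a)\cdot z(a,b).$$
Suppose that the maximizing set at $(a,b)$ is unique for $\nu$-almost all $\kappa$. Then $z^*(a',b)\to z^*(a,b)$ as $a'\to a$, by dominated convergence. Approach $a$ along each rational direction with zero sum. We find that $z^*(a,b)-z(a,b)$ is a multiple of $\mathbf 1$. Its scalar product with $a$ is zero, so it vanishes. ∎

## 5. Rules without invariance

We replace each problem by a much larger one in which both participants always use the same list of values, differently ordered. Splitting an item in the small problem then makes no difference to the large one. This is an instance of the standard method of averaging over Følner sets.

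**Proof of Statement 3.** *1. Symmetrization.* Average $R$ over all renumberings of the items. The resulting rule $\bar R$ is strategy-proof and commutes with renumbering. By concavity, it meets every guarantee met by $R$.

*2. Enlarged problems.* Let $M_n$ be the $n$-th power of the product of the first $n$ primes. Let $F_n$ be the set of divisors of $M_n$, and put $C_n=n!\,M_n$. For every fixed positive rational $t$, the fraction of $r\in F_n$ with $tr\in F_n$ tends to 1.

Form a list of values that contains, for each $r\in F_n$, exactly $C_n/r$ entries equal to $r/(C_n|F_n|)$. Call them the entries of *level* $r$. Each level has total value $1/|F_n|$, so the list sums to 1.

Fix a problem $(a,b)$, and put $t_i=a_i/b_i$. For large $n$, define an *enlarged problem* in which each participant's valuation is an ordering of this list. For each $i$ and each $r$ with $r,\,t_ir\in F_n$, it contains
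$$b_iC_n/r=a_iC_n/(t_ir)$$
*copies* of item $i$, with level $r$ for B and level $t_ir$ for A. These numbers are integers for large $n$. Since $\sum a_i=\sum b_i=1$, no level is overused for either participant. The two participants have equally many unused entries. Pair them in increasing order to form the remaining items.

Up to renumbering, the enlarged problem depends only on the border of $(a,b)$. The total values of the copies of item $i$ tend to $a_i$ and $b_i$, and those of the remaining items tend to zero. Hence the polygons of the enlarged problems tend to $P(a,b)$.

*3. The limit rule.* Apply $\bar R$ to the enlarged problem. Let $x^n_i(a,b)$ be the average share of A in the copies of item $i$, weighted by value. It does not matter whose values are used, because they are proportional on these copies. The gains in the enlarged problem are
$$a\cdot x^n(a,b)+o(1),\qquad b\cdot(\mathbf 1-x^n(a,b))+o(1).$$

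There are countably many problems. So along one subsequence, $x^n(a,b)$ tends to a limit $x(a,b)$ for all of them. The gains of the limit rule depend only on the border, so it is invariant. By continuity, it meets every guarantee met by $R$.

*4. Strategy-proofness.* Compare the enlargements of $(a,b)$ and $(a',b)$. For all but a vanishing fraction of the levels $r$ of B, both contain exactly $b_iC_n/r$ copies of every item $i$. Number their items so that B has the same valuation in both and these copies occupy the same positions.

Suppose A has the first enlarged valuation but reports the second. On the common copies of item $i$, the true values of A are $t_i$ times those of B. All other items have total value $o(1)$. The true gain of A is therefore
$$\sum_i t_ib_i\,x^n_i(a',b)+o(1)=a\cdot x^n(a',b)+o(1).$$
Since $\bar R$ is strategy-proof, in the limit $a\cdot x(a,b)\ge a\cdot x(a',b)$. For B, use the levels of A in the same way.

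The limit rule is thus invariant and strategy-proof. By Statement 2, it has the gains of an exchange rule. ∎

## 6. Corollaries and examples

Put $d=\max_S(a(S)-b(S))=\frac12\sum_i|a_i-b_i|$.

**Statement 8.** Let a rule be invariant and strategy-proof, with pair $(q,\nu)$.

1. In every problem, $G_A\ge q$ and $G_B\ge1-q$. In particular, a rule that halves a single item is always proportional.
2. Fix any $\varepsilon\in(0,\frac12)$. The gains in all problems are determined by the gains of A in the two-item problems $a=(\frac12+s,\frac12-s)$, $b=(\frac12,\frac12)$ with $0\le s<\varepsilon$.
3. The rule is equitable in all problems if and only if $q=\frac12$ and $\nu$ is a mass $\lambda\in[0,1]$ at zero. Both gains then equal $(1+\lambda d^2)/2$.

**Proof.** Part 1 follows from (4).

The borders in part 2 are multiples of one nonzero border $e$. The given gains therefore determine $q$ and, through (9), the measure $m_e$. This measure determines $\nu$.

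For part 3, equitability means that $q=\frac12$ and $U=W$. Then (8) gives $U(se)=s^2U(e)$. So $m_e$ is concentrated at zero, and by (13) so is $\nu$. Conditions (2) become $\lambda\le1$. The converse and the value of the gains follow from (4). ∎

Define
$$\Gamma(a,b)=\max_S\Big(\sqrt{a(S)(1-b(S))}-\sqrt{b(S)(1-a(S))}\Big)^2.$$

**Statement 9.** In a given problem, the largest value of $G_A+G_B$ over all invariant strategy-proof rules is $1+\Gamma(a,b)$. Further, suppose that an arbitrary strategy-proof rule ensures $G_A+G_B\ge\gamma(P)$ in all problems, where $\gamma$ is continuous. Then $\gamma(P(a,b))\le1+\Gamma(a,b)$ for all $(a,b)$.

**Proof.** Write $\ell=\ell_\kappa$. Adding the two inequalities (2) gives
$$\int\frac{d\nu}{\ell(0)\ell(1)}\le1.$$
By (5), the trade on a set with values $\alpha\ge\beta$ increases the sum of gains by $(\alpha-\beta)^2/(\ell(\alpha)\ell(\beta))$ per unit of $\nu$. With $\rho=\ell(1)/\ell(0)$,
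$$\frac{\ell(\alpha)\ell(\beta)}{\ell(0)\ell(1)}=\frac{(1-\alpha)(1-\beta)}{\rho}+\alpha\beta\rho+\alpha(1-\beta)+\beta(1-\alpha)
\ge\Big(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\Big)^2 .$$
Since $\alpha-\beta=\alpha(1-\beta)-\beta(1-\alpha)$, it follows that $G_A+G_B\le1+\Gamma$.

If $a=b$, equality holds. Otherwise take a set that attains $\Gamma$. Passing to its complement if necessary, we have $0<\beta<\alpha<1$. Choose $\kappa$ with $\rho^2=(1-\alpha)(1-\beta)/(\alpha\beta)$. Let $\nu$ be the mass $\ell(0)\ell(1)$ at $\kappa$, and let $q$ be the left side of the first inequality in (2). This pair is admissible. Its rule trades on a set at least as good as the chosen one, so it attains the bound.

The last assertion follows from Statement 3. ∎

Formula (3) usually divides every item, whereas AW divides at most one. A lottery removes most of this difference.

**Statement 10.** Every division is the mean of a lottery over divisions that have the same two gains and at most two fractional coordinates.

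**Proof.** The division $x$ is a convex combination of vertices of the polytope
$$\{x'\in[0,1]^N:\ a\cdot x'=a\cdot x,\ b\cdot x'=b\cdot x\}.$$
A vertex has at most two fractional coordinates. ∎

Drawing such a vertex preserves strategy-proofness in expectation. If one of its fractional items is indivisible, that item is then allotted by lot. Each realized gain differs from the expected one by at most the value of those items.

**Example 1 (continuation).** Take the equitable rule with $\lambda=1$. It selects $S=\{1,2\}$, with $a(S)=0.55$ and $b(S)=0.20$. The share of A in each of items 1 and 2 is
$$\tfrac12+\int_{0.20}^{0.55}(1-p)\,dp=0.71875,$$
and its share in each other item is
$$\tfrac12-\int_{0.20}^{0.55}p\,dp=0.36875.$$
Each firm gains 56.125 points, and neither can gain more by a false report. The total is 112.25. The same set attains $\Gamma\approx0.132$, so no invariant strategy-proof rule, equitable or not, gives a total above 113.21.

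## 7. Conclusion

For two participants, when nothing is discarded, the design of an invariant strategy-proof rule reduces to the choice of a pair $(q,\nu)$ satisfying (2). The gains (4) are linear in this pair. By Statement 3, the same reduction covers all continuous concave guarantees that hold for every number of items.

Three questions remain open:

- What are the invariant strategy-proof rules when items may be discarded, as in [12]?
- What are they for three or more participants?
- Is there a similarly explicit description for a fixed number of items, without invariance?
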